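# FLOOR: The Minimax Regret of Class Rectification from Few Self-Examination Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server that does not know its clients' class distributions can correct the aggregated model using a small labeled set, with $n$ samples from each of $J$ classes. Uniform convergence certifies the individual class errors only when $n$ is at least of order $J$. We determine what can be achieved below that size by adding offsets to the logits of an arbitrary network. For every symmetric convex metric of the class errors, one explicit formula gives the minimax regret up to any additive error $\eta$, after rescaling $n$ by a factor $\mathrm{poly}(1/\eta)\log J$. Three consequences follow. (1) Balanced error and worst-class error can each be optimized with $O(\log J)$ samples per class. (2) Their average cannot: its minimax regret tends to $1/4$ whenever $\log J\ll n\ll J$. (3) The KL-robust error, which interpolates between them, has regret $\Theta(1/\log n)$ over almost the same range. The upper bounds are attained by one procedure, *FLattened-prOfile Optimal Rectification* (FLOOR), with no assumption on calibration, class imbalance or client heterogeneity.

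## I. Introduction

Federated models are often trained on data whose class proportions differ between clients and are hidden from the server. The aggregated model may then neglect some classes. Following Wang et al. [2], the SAFE framework of Li et al. [1] keeps a few labeled examples of every class on the server. These Self-Examination Samples (SES) are used to measure each class and assign it one correction coefficient. This design raises a basic question: how much correction can so few samples support?

The difficulty is that the coefficients interact. The error of one class depends on all $J$ of them, but only $n$ samples measure it. Uniform convergence gives a per-class deviation of order $\sqrt{J/n}$, which is vacuous when there are more classes than samples per class.

Furthermore, "balanced" has several meanings. One may minimize the mean class error, the largest class error, or a compromise between them. Uniform convergence treats all of these alike. We show that their sample complexities differ exponentially, and that a compromise can be much harder than either extreme.

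The explanation is a single trade-off. The server can give every class whose optimal error is at most $t$ the same target $t$. Enforcing a common target needs few samples, however many classes share it. If $k$ classes receive individual targets instead, the server can overfit, and about $k/n$ classes may fail completely. We prove that the best choice of $t$ determines the minimax regret.

The contributions are as follows:

- We characterize the minimax regret of logit adjustment for every symmetric convex class metric (Theorem 1). The upper and lower bounds involve the same functional, with leading constant one.
- We evaluate the regret for top-$k$ errors, mixtures of mean and worst-class error, power means and KL-robust errors (Theorem 2).
- We show that the separations persist when the server may output any randomized classifier (Lemma 4).

## II. RELATED WORK

### A. Class Imbalance and Post-hoc Correction

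Ratio Loss [2] and SAFE [1] compute class weights from gradients on server-side data. For the population minimizer of cross-entropy, class weights amount to logit offsets, and such offsets can also be applied after training [3]. The closest work is that of Wei et al. [4]. They tune offsets on a validation set against the worst class prior in a divergence ball. Their guarantee contains the complexity of the whole offset family and the calibration error of the network. Tian and Feng [5] tune class costs to meet per-class constraints, under conditions on the fitted model. Neither work determines how the necessary sample size depends on the metric.

### B. Sample Complexity of Robust Objectives

Cousins [6] treats power means of group risks by uniform convergence. Hsu et al. [7] show, in the language of market prices, that the region assigned to a single class already has VC dimension of order $J$. That route therefore cannot go below $n\approx J$. Multi-distribution learning [8] obtains smaller totals for the worst group, but it samples adaptively and returns randomized predictors, whereas the SES is fixed in advance. Our exponent for power means also appears in Duchi and Namkoong [9], whose adversary reweights individual examples.

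### C. Origins of the Tools

Lemma 2 is an auxiliary step that combines the order-statistic argument of Neyman–Pearson classification [10], conditioning on the samples of other constraints [11], and freezing one coordinate of a fixed point [12]. Its iteration is an ascending auction [13]. Charging a profile for its description length is an Occam argument [14].

## III. METHOD

### A. Overview

There are $J\ge2$ classes with distributions $P_1,\dots,P_J$. The trained network is an arbitrary measurable map $x\mapsto s(x)\in(\mathbb R\cup\{-\infty\})^J$ with at least one finite coordinate. Given offsets $\theta\in\Theta=\{0,\dots,M\}^J$, it predicts $\arg\max_u(s_u(x)+\theta_u)$, with ties broken by index. No bound below depends on $M$, so rescaling $s$ makes the grid as fine as desired.

Let $A_u(\theta)$ be the set of inputs assigned to class $u$, and let $e_u(\theta)=1-P_u(A_u(\theta))$. The SES contains $n$ independent samples from each $P_u$, independent of the network. The corresponding empirical errors are $\hat e_u(\theta)$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate.

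A *class metric* is a convex, nondecreasing, permutation-invariant function $\psi:\mathbb R^J\to\mathbb R$ with $\psi(e+t)\le\psi(e)+t$ for $t\ge0$. Its minimax regret is

$$
r_n(\psi)=\inf_{\hat\theta}\ \sup_{s,M,P}\Big\{\mathbb E\,\psi(e(\hat\theta))-\min_{\theta\in\Theta}\psi(e(\theta))\Big\}.
$$

The rule $\hat\theta$ sees $s$, $M$ and the SES, and may use randomness.

For $e\in[0,1]^J$ and $t\in[0,1]$, let $k_t(e)=\#\{u:e_u>t\}$. For $m\ge1$, form $F_{t,m}(e)$ in two steps:

1. Raise every coordinate to at least $t$, obtaining $e\vee t$.
2. Replace the $\lfloor k_t(e)/m\rfloor$ largest coordinates by $1$.

Define

$$
\rho_\psi(m)=\sup_{e\in[0,1]^J}\ \inf_{t\in[0,1]}\big\{\psi(F_{t,m}(e))-\psi(e)\big\}.
$$

This nonincreasing function of $m$ depends only on the metric.

**Theorem 1:** For every class metric $\psi$ and all integers $n\ge1$ and $Q\ge2$,

$$
r_n(\psi)\ \ge\ \rho_\psi(nQ^5)-\frac6Q. \tag{1}
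$$

If $n\ge 8Q^3\log(JQ)$, then also

$$
r_n(\psi)\ \le\ \rho_\psi\!\left(\frac{n}{8Q^3\log(JQ)}\right)+\frac5Q. \tag{2}
$$

In particular, a family of metrics can be optimized to every fixed accuracy with polylogarithmically many samples per class if and only if $\rho_\psi(m)$ falls below every fixed level at polylogarithmic $m$.

Both bounds use the following fact. Write $\operatorname{rk}_f(u)=\#\{v:f_v\ge f_u\}$.

**Lemma 1:** If $e\le f$ in $[0,1]^J$, then

$$
\psi(f)-\psi(e)\le\sum_{u:\,e_u<f_u}\frac1{\operatorname{rk}_f(u)}.
$$

**Proof:** Let $w$ be a subgradient of $\psi$ at $f$. Monotonicity gives $w\ge0$, and $\psi(f+1)\le\psi(f)+1$ gives $\sum_uw_u\le1$. By averaging over the permutations that fix $f$, we may assume that equal coordinates have equal weights. Swapping coordinates $u$ and $v$ preserves $\psi$, so $(w_u-w_v)(f_u-f_v)\ge0$. Hence $w_u\le1/\operatorname{rk}_f(u)$. Finally, $\psi(f)-\psi(e)\le w\cdot(f-e)$. ∎

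### B. Ascending Offset Update

Fix a target profile $\alpha\in[0,1]^J$, and temporarily allow offsets up to $M+1$. Class $u$ is *settled* at $\theta$ if $\theta_u=M+1$ or it passes the test $\hat e_u(\theta)\le\alpha_u$.

The Ascending Offset Update (AOU) starts at $\theta=0$ and adds one to the offset of an unsettled class until all classes are settled. Call the output $\theta(\alpha)$. The run *succeeds* if $\theta(\alpha)\in\Theta$. Put $Z_u(\alpha)=(e_u(\theta(\alpha))-\alpha_u)_+$ on success, and $Z_u(\alpha)=0$ otherwise.

**Lemma 2:** The run succeeds whenever some $\theta\in\Theta$ satisfies $\hat e(\theta)\le\alpha$. Moreover, for every set $S$ of classes,

$$
\mathbb E\exp\Big(n\sum_{u\in S}Z_u(\alpha)^2\Big)\le2^{|S|}.
$$

**Proof:** We allow each class any test that is preserved when $A_u(\theta)$ grows. If $\theta'_u-\theta_u\ge\theta'_v-\theta_v$ for all $v$, then $A_u(\theta)\subseteq A_u(\theta')$. Consequently:

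> (∗) A settled class stays settled if the change in its offset is nonnegative and at least as large as every other change.

*Least solutions.* Suppose $u$ is settled at two vectors. Then it is settled at their coordinatewise minimum, by (∗) applied from the vector with the smaller $u$-th coordinate. All classes are settled at $(M+1,\dots,M+1)$, so there is a least vector $\bar\theta$ at which all are settled.

If $\theta\le\bar\theta$ and $\theta_u=\bar\theta_u$, then $u$ is settled at $\theta$ by (∗). The iteration therefore stays below $\bar\theta$ and ends there. This proves the first claim.

*Reduction to one dimension.* Fix $u$. For $0\le a\le M+1$, let $H(a)$ be the least vector with $u$-th coordinate $a$ at which all other classes are settled. It exists by the same argument, and it does not depend on the test of class $u$.

For $a\le M$, all other classes are settled at $\min(H(a)+1,M+1)$ by (∗). Thus $H(a+1)\le H(a)+1$, and the sets $A_u(H(a))$ increase with $a$.

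Let $\tau$ be the least $a$ for which $u$ is settled at $H(a)$. Minimality gives $\bar\theta\le H(\tau)$, so $\bar\theta_u\le\tau$. Also $H(\bar\theta_u)\le\bar\theta$, with equal $u$-th coordinates, so (∗) gives $\tau\le\bar\theta_u$. It follows that $\bar\theta=H(\tau)$.

*Replacing the tests.* Let $B_u$ be the $(\lfloor n\alpha_u\rfloor+1)$-th smallest of $n$ fresh uniform variables on $[0,1]$, with $B_u=1$ if $\alpha_u=1$. Condition on the tests of the other classes. For $a\le M$, nestedness gives

$$
\Pr(\tau\le a)=\Pr\big(\mathrm{Bin}(n,e_u(H(a)))\le n\alpha_u\big)=\Pr\big(e_u(H(a))\le B_u\big).
$$

Replacing the test of class $u$ by $e_u(\theta)\le B_u$ therefore preserves the law of $\bar\theta$. Make this replacement for one class at a time. Afterwards $Z_u\le Y_u:=(B_u-\alpha_u)_+$, and the $Y_u$ are independent. Hoeffding's inequality gives $\Pr(Y_u>y)\le \exp(-2ny^2)$, so $\mathbb E\exp(nY_u^2)\le2$. ∎

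### C. Certified Profile Selection

Lemma 2 concerns one fixed profile. To choose a profile from the data, we charge it for the number of classes it treats individually. Set

$$
\Lambda=\log(JQ),\qquad\beta=\sqrt{\Lambda/n}.
$$

For $\alpha\in\{0,1/Q,\dots,1\}^J$, let $d(\alpha)=1+\#\{u:\alpha_u>\min_v\alpha_v\}$, which is at most $J$. Let $\mathcal U(\alpha)$ consist of all $g\in[0,1]^J$ for which the $d(\alpha)$ largest entries of $(g-\alpha)_+$ have root mean square at most $2\beta$. Define

$$
V(\alpha)=\max_{g\in\mathcal U(\alpha)}\psi(g).
$$

FLOOR returns $\hat\theta=\theta(\hat\alpha)$, where $\hat\alpha$ minimizes $V$ among the successful profiles. The all-ones profile always succeeds.

Let $\theta^*$ be optimal, and put $e^*=e(\theta^*)$. For $t\in[0,1]$, obtain $\alpha^t$ by rounding $(e^*\vee t)+\beta$ up to multiples of $1/Q$ and truncating at $1$. Then

$$
\alpha^t\le(e^*\vee t)+\beta+1/Q,\qquad d(\alpha^t)\le k_t(e^*)+1. \tag{3}
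$$

**Lemma 3:** For all $n\ge1$ and $Q\ge2$, FLOOR satisfies

$$
\mathbb E\,\psi(e(\hat\theta))\le\inf_tV(\alpha^t)+1/Q.
$$

**Proof:** At most $(Q+1)(JQ)^{d-1}\le(JQ)^d$ profiles have $d(\alpha)=d$, and there are at most $J^d$ sets of $d$ classes. By Lemma 2 and Markov's inequality, the probability that some successful profile has $e(\theta(\alpha))\notin\mathcal U(\alpha)$ is at most

$$
\sum_{d\ge1}(JQ)^d(2J)^d\exp(-4d\Lambda)\le\sum_{d\ge1}(JQ)^{-2d}\le\frac1{2Q}.
$$

By Hoeffding's inequality, $\hat e(\theta^*)\le e^*+\beta$ except with probability $J\exp(-2\Lambda)\le1/(2Q)$.

Outside these two events every $\alpha^t$ succeeds, and $\psi(e(\hat\theta))\le V(\hat\alpha)\le V(\alpha^t)$. The two events add at most $1/Q$ to the expectation, since $\psi$ varies by at most $1$ on $[0,1]^J$. ∎

**Proof of (2):** Let $m=n/(8Q^3\Lambda)\ge1$. Then $4\beta^2=1/(2mQ^3)$, so $2\beta<1/Q$. Fix $t$, and write $k=k_t(e^*)$, $h=\lfloor k/m\rfloor$ and $d=d(\alpha^t)$.

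Take $g\in\mathcal U(\alpha^t)$, and let $D=\{u:g_u>\alpha^t_u+1/Q\}$. The definition of $\mathcal U$ rules out $|D|\ge d$, and then gives $|D|/Q^2\le4d\beta^2$. Since $d\le k+1\le2m(h+1)$,

$$
|D|\le\frac{d}{2mQ}\le\frac{h+1}{Q}.
$$

Let $f=F_{t,m}(e^*)$, and obtain $f'$ by setting the coordinates in $D$ to $1$. By (3), $g\le f'+3/Q$. The vector $f$ already has $h$ coordinates equal to $1$, so every changed coordinate has rank at least $h+1$ in $f'$. Lemma 1 gives $\psi(f')\le\psi(f)+1/Q$.

Hence $V(\alpha^t)\le\psi(F_{t,m}(e^*))+4/Q$ for every $t$. Lemma 3 completes the proof. ∎

### D. Hidden Competitor Construction

We now force every rule to pay for both steps of $F_{t,m}$. At each error level we hide a few competitors among the classes. The server must either raise almost all classes to that level, or lose the classes that depend on the hidden competitors.

**Proof of (1):** Fix $e\in[0,1]^J$, sorted so that $e_1\ge\dots\ge e_J$. Put $m=nQ^5$ and

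$$
k_j=k_{j/Q}(e),\qquad h_j=\lfloor k_j/m\rfloor\qquad(1\le j\le Q).
$$

Then $J/Q\ge h_1\ge\dots\ge h_Q=0$. Call the first $h_1$ classes *hubs* and the others *leaves*. For each $j$, draw a hidden list of $Qnh_j$ independent *blocks*. Each block consists of $Q^2$ independent uniformly chosen leaves.

Inputs are score vectors, $s$ is the identity, and $M=Q$. Write $z_u(\theta)=\max_v\theta_v-\theta_u$. To sample from class $u$, draw $U$ uniformly from $(0,1]$ and proceed as follows.

- If $U\le e_u$, give $u$ score $-\infty$ and every other class score $0$.
- If $U>e_u$ and $u$ is a leaf, give $u$ score $\lceil QU\rceil-\frac12$ and every other class score $0$.
- If $U>e_u$ and $u$ is a hub, select one uniform block from each list $j$ with $u\le h_j$. Give $u$ score $0$. Give each selected leaf score $j-\frac12$, using the largest $j$ whose selected block contains it. All other scores are $-\infty$.

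Thus $e(\theta)\ge e$ for every $\theta$, and each leaf has

$$
e_u(\theta)=\max\{e_u,\ z_u(\theta)/Q\}. \tag{4}
$$

In the third case, hub $u$ is predicted exactly when $\theta_u-\theta_v\ge j$ for every relevant $j$ and every leaf $v$ in the block selected from list $j$. This requires $z_v(\theta)\ge j$ for all those leaves.

*The optimum.* Let $\zeta_u$ be the largest $j$ whose list contains $u$, or $0$ if there is none. Take $\theta^\circ=Q-\zeta$. Hubs then have error $e_u$, and leaves have error $\max(e_u,\zeta_u/Q)$.

List $j$ contains at most $Q^3nh_j\le k_j/Q^2$ leaves. A leaf raised to $j/Q$ has rank at least $k_j$. Summing Lemma 1 over the $Q$ lists gives, for every outcome of the lists,

$$
\min_\theta\psi(e(\theta))\le\psi(e)+1/Q. \tag{5}
$$

*The server.* Condition on the SES, the rule's randomness, and the positions and contents of all blocks selected in generating the SES. This fixes $\hat\theta$, while the unselected blocks keep their original law. At most $nh_j$ blocks of list $j$ have been selected, which is a fraction $1/Q$ of that list.

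Let $j\in\{1,\dots,Q\}$ be the least index for which more than a fraction $1/Q$ of the leaves have $z_u(\hat\theta)<j$. Take $j=Q$ if there is no such index. In either case, at most a fraction $1/Q$ of the leaves have $z_u(\hat\theta)<j-1$.

If $h_j=0$, put $W=0$. Otherwise $j<Q$, and we let $W$ be the fraction of blocks in list $j$ all of whose leaves have $z_u(\hat\theta)\ge j$. Its conditional expectation is at most

$$
1/Q+(1-1/Q)^{Q^2}\le2/Q.
$$

Every hub $u\le h_j$ has error at least $1-W$.

Let $f=F_{j/Q,m}(e)$, with the first $h_j$ coordinates set to $1$. The inequality

$$
f_u\le e_u(\hat\theta)+W+1/Q
$$

holds if $u\le h_j$. It also holds if $e_u>j/Q$, and, by (4), if $u$ is a leaf with $z_u(\hat\theta)\ge j-1$. At most $h_1+J/Q\le2J/Q$ classes remain. Each has $f_u=j/Q$ and therefore rank $J$ in $f$. By Lemma 1, lowering them to $0$ decreases $\psi(f)$ by at most $2/Q$. Hence

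$$
\psi(e(\hat\theta))\ge\psi(f)-W-3/Q.
$$

Taking expectations gives

$$
\mathbb E\,\psi(e(\hat\theta))\ge\inf_t\psi(F_{t,m}(e))-5/Q.
$$

Some fixed outcome of the lists satisfies the same inequality. Subtracting (5) and taking the supremum over $e$ proves (1). ∎

### E. Rectification Process

Algorithm 1 collects the steps. It runs on the server and needs no class statistics from the clients.

> **Algorithm 1: FLOOR**
>
> **Input:** network $s$, range $M$, SES, metric $\psi$, resolution $Q$.
>
> 1. For each $\alpha\in\{0,1/Q,\dots,1\}^J$, run AOU to obtain $\theta(\alpha)$.
> 2. Discard the profiles for which some offset reaches $M+1$.
> 3. Among the rest, choose $\hat\alpha$ minimizing $V(\alpha)$.
>
> **Output:** $\theta(\hat\alpha)$.

## IV. CASE STUDY

This section evaluates the regret of standard metrics analytically.

### A. Lower Bound for Arbitrary Classifiers

Let $\tilde r_n(\psi)\le r_n(\psi)$ be the minimax regret when the server may output any randomized classifier, still compared with the best offsets. Write $\mathbf 1_j$ for a vector with $j$ ones and $J-j$ zeros, and put $\varphi(j)=\psi(\mathbf 1_j)$.

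**Lemma 4:** Let $h$ and $g$ be integers with $1\le h<J$ and $hn\le g\le J$, and let $t\in[0,1]$. Let $v(a)$ have $h$ coordinates equal to $(1-hn/g)(1-a)$ and all others equal to $ta$. Then

$$
\tilde r_n(\psi)\ge\min_{a\in[0,1]}\psi(v(a))-\psi(t\mathbf 1_g). \tag{6}
$$

In particular, suppose $\psi$ is positively homogeneous with $\varphi(J)=1$. If $2hn\le J$ and $\varphi(2hn)\le1/8$, then $\tilde r_n(\psi)\ge\varphi(h)/8$.

**Proof:** Take $h$ hubs and $J-h$ leaves, and draw independent uniform leaves $L_1,\dots,L_g$. At the point $x_{iu}$, hub $i$ and leaf $u$ have score $0$, and all other scores are $-\infty$. Leaf $u$ puts mass $t/h$ on each $x_{iu}$, and its remaining mass on a point where only its own score is finite. Hub $i$ puts mass $1/g$ on $x_{iL_\ell}$ for each $\ell$.

Give offset $1$ to hubs, $0$ to listed leaves and $2$ to the other leaves. This shows that the optimum is at most $\psi(t\mathbf 1_g)$.

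Condition on the SES, the at most $hn$ list entries used to generate it, and the output classifier. Let $a$ be the average, over all pairs $(i,u)$, of the probability of predicting $i$ at $x_{iu}$. The mean leaf error is at least $ta$. The unused list entries remain uniform, so the expected mean hub error is at least $(1-hn/g)(1-a)$. Averaging within hubs and within leaves, and applying Jensen's inequality, proves (6).

For the last claim, take $g=2hn$ and $t=\varphi(h)$. Symmetry and convexity give $\varphi(J-h)\ge(J-h)/J\ge1/2$. Therefore

$$
\psi(v(a))\ge\tfrac12\varphi(h)\max(1-a,a)\ge\tfrac14\varphi(h),
$$

while $\psi(t\mathbf 1_g)\le\varphi(h)/8$. ∎

### B. Comparison of Class Metrics

**Theorem 2:** Let $b=\sqrt{\log(J(n+1))/n}$.

1. *Top-$k$ error.* If $\psi$ is the mean of the $k$ largest errors, then $r_n\le3b+2/n$. This includes worst-class error ($k=1$) and balanced error ($k=J$).

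2. *Mixtures.* Let $\psi(e)=\lambda\max_ue_u+(1-\lambda)J^{-1}\sum_ue_u$ with fixed $\lambda\in[0,1]$. If $n/\log J\to\infty$ and $n/J\to0$, then
$$r_n\to\lambda(1-\lambda).$$
For $\lambda=1/2$ we also have $\tilde r_n\ge1/12-o(1)$.

3. *Power means.* Let $\psi(e)=(J^{-1}\sum_u(e_u)_+^p)^{1/p}$ with $p\ge2$. If $J\ge2\cdot8^pn$, then
$$n^{-1/p}/128\le\tilde r_n\le r_n\le(2b)^{2/p}+b+2/n.$$

4. *KL-robust error* [4]. Fix $\delta>0$, and let $\psi(e)$ be the maximum of $q\cdot e$ over probability vectors $q$ with $\mathrm{KL}(q\,\|\,\mathrm{uniform})\le\delta$. Put $\gamma=\exp(-8(\delta+\log2))$. For $\log^2J\le n\le\gamma J/2$, both $r_n$ and $\tilde r_n$ are $\Theta_\delta(1/\log n)$.

**Proof:** *Part 1.* Apply Lemma 3 with $Q=n+1$, so that $\beta=b$. Let $t$ be the $k$-th largest entry of $e^*$. Then $\psi(e^*\vee t)=\psi(e^*)$ and $d(\alpha^t)\le k$. For $g\in\mathcal U(\alpha^t)$, the $k$ largest entries of $(g-\alpha^t)_+$ therefore have mean at most $2b$. By (3), $V(\alpha^t)\le\psi(e^*)+3b+1/Q$.

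*Part 2.* Let $x=\max_ue_u$. In the definition of $\rho_\psi(m)$, the choice $t=x$ costs at most $(1-\lambda)x$. The choice $t=0$ costs at most $\lambda(1-x)+1/m$. Hence $\rho_\psi(m)\le\lambda(1-\lambda)+1/m$.

Conversely, for an integer $m\le J$ take $e=\lambda\mathbf 1_m$. If $t<\lambda$, one coordinate becomes $1$, at cost at least $\lambda(1-\lambda)$. If $t\ge\lambda$, the increase in the mean costs at least $\lambda(1-\lambda)(1-m/J)$. Apply Theorem 1 with $Q$ fixed, pass to the limit, and then let $Q\to\infty$.

For $\tilde r_n$, use (6) with $h=1$, $t=1/2$ and $g=\lceil\sqrt{nJ}\rceil$. The lower bound tends to

$$
\min_a\tfrac12\big(\max(1-a,a/2)+a/2\big)-\tfrac14=\tfrac1{12}.
$$

*Part 3.* Use Lemma 3 with $Q=n+1$ and $t=0$. For $g\in\mathcal U(\alpha^0)$, the entries of $(g-\alpha^0)_+$ lie in $[0,1]$ and have mean square at most $4b^2$. Their $p$-th power mean is thus at most $(2b)^{2/p}$, and (3) gives the upper bound.

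For the lower bound, apply Lemma 4 with $h=\lfloor J/(2\cdot8^pn)\rfloor$. Then $\varphi(2hn)\le1/8$ and $\varphi(h)\ge n^{-1/p}/16$.

*Part 4.* For $1\le j<J$,

$$
\min\Big\{1,\frac{\delta}{\log(J/j)}\Big\}\le\varphi(j)\le\frac{\delta+\log2}{\log(J/j)}.
$$

For the left side, mix the uniform law with weight $a$ of the uniform law on $j$ classes. By convexity the divergence is at most $a\log(J/j)$. For the right side, data processing shows that any law with mass $a$ on those classes has divergence at least $a\log(J/j)-\log2$.

Taking $t=0$ and using subadditivity gives $\rho_\psi(m)\le(\delta+\log2)/\log m$ for $m>1$. Choose $Q=\lceil\log n\rceil$ in (2). Since $\log J\le\sqrt n$, the resulting $m$ exceeds $n^{1/3}$ for large $n$. Bounded $n$ is covered by $r_n\le1$, so the upper bound follows.

Finally, Lemma 4 with $h=\lfloor\gamma J/(2n)\rfloor$ gives $\tilde r_n\ge\frac18\min\{1,\delta/\log(4n/\gamma)\}$. ∎

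### C. Additional Analysis

*The logarithm in (2) is necessary.* For worst-class error, $\rho_\psi\equiv0$. Split an even number of classes into pairs. Each pair shares one point, on which its two classes have masses $1/3$ and $2/3$ in a hidden random order. Only these two classes compete for the point, and all other mass is always classified correctly. The optimum is $1/3$.

A given shared point is absent from the SES with probability $(2/9)^n$. If $n\le\frac12\log J$, some shared point is absent with probability tending to one. It is then assigned to the wrong class with probability $1/2$, so $r_n\ge1/6-o(1)$.

*Scope.* The results concern offsets applied after training, using samples that did not influence the network. They do not analyze the training dynamics of SAFE. The lower bounds are worst-case over networks, and calibrated networks may be easier. FLOOR enumerates exponentially many profiles, so its optimality is statistical only.

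## V. Conclusion

We characterized how well a server can rectify an arbitrary network from a small class-balanced sample, for every symmetric convex class metric. The minimax regret is set by one trade-off between giving many classes a common error target and risking the failure of a few. As a result, the choice of metric can change the required sample size exponentially. Balanced and worst-class error need at most logarithmically many samples per class, while any fixed nontrivial mixture of the two needs at least linearly many.
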